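# Discovering Frequent Patterns under (ε, δ)-Privacy: Error Governed by the Borderline Patterns in a Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskar, Laxman, Smith and Thakurta release the top $k$ patterns of a universe $U$ from $n$ records, with $\epsilon$-differential privacy and error $O(k\ln|U|/(\epsilon n))$. Under $(\epsilon,\delta)$-privacy, later work reduced $k$ to $\sqrt{kL}$, where $L=\ln(1/\delta)$, but kept the factor $\ln|U|$. Call a pattern *borderline* if its frequency is within the target error of the $k$-th highest frequency. For $\epsilon\le1$ and $0<\delta\le1/e$, we give one algorithm that is $(\epsilon,\delta)$-private on all data sets. If no record contains more than $s$ borderline patterns, it selects $k$ patterns with error
$$O\!\left(\frac{\sqrt{rL}\,\ln(es/r)+L\ln(2L)}{\epsilon n}\right),\qquad r=\min\{k,s\},$$
with probability one and without knowing $s$. A refined form of the bound, with at most doubly logarithmic growth in $|U|$, is optimal up to a constant. Optimality is proved for $k\le|U|/2$, small $\delta$ and sufficiently large $n$, when any set of at most $s$ patterns can form a record.

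## 1. Frequent pattern mining

Frequent pattern mining (FPM) summarizes a data set by the combinations that recur in it, such as products bought together or diagnoses made together. We study the top-$k$ variant.

**Notation.**

- $U$ is a universe of $d$ patterns. A record is identified with the set of patterns that occur in it.
- $T$ is a data set of $n$ records. Pattern $j$ has count $c_j$ and frequency $c_j/n$.
- $x_{(i)}$ is the $i$-th largest entry of a vector $x$, and $q_k=c_{(k)}/n$.
- The output is a set of exactly $k$ patterns, with an estimated frequency for each.

**Need for privacy.** When two patterns are nearly tied, one person's record can decide which is reported. Thus the choice of patterns must be protected along with their frequencies.

## 2. This work

Only patterns with frequency near $q_k$ are hard to classify. We show that the cost of privacy is controlled by how many of them occur *in a single record*. The records may be long, and the total number of borderline patterns may be huge.

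The table gives $\epsilon n$ times the selection error, up to constants. Here $\rho$ is the failure probability and $s$ bounds the number of borderline patterns per record.

| Result | Privacy | Error |
|---|---|---|
| [BLST10] | $\epsilon$ | $k\ln(d/\rho)$ |
| [CLNSS23] | $(\epsilon,\delta)$ | $\sqrt{kL}\ln d+\ln(1/\rho)$ |
| Theorem 1, $s\ge k$ | $(\epsilon,\delta)$ | $\sqrt{kL}\ln(es/k)+L\ln(2L)$ |
| Theorem 1, $s<k$ | $(\epsilon,\delta)$ | $\sqrt{sL}+L\ln(2L)$ |

For $s=O(k)$ and $k\ge L\ln^2(2L)$, we save the whole factor $\ln d$. For smaller $s$, the dependence on $k$ disappears too. Since $s=d$ is always admissible, Theorem 1 gives a guarantee on every data set.

Theorem 2 treats a known bound on the total number of patterns per record, and allows $\delta=0$. Theorem 3 gives lower bounds. The removal of $\ln d$ needs $\delta>0$, as Theorem 3 shows.

## 3. Differential privacy

Two data sets are *neighbors* if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private [DMNS06, DR14] if
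$$\Pr[\mathcal A(T)\in E]\le e^\epsilon\Pr[\mathcal A(T')\in E]+\delta$$
for all neighbors $T,T'$ and events $E$. Throughout, $0<\epsilon\le1$, $0\le\delta\le1/e$, and $L=\ln(1/\delta)\in[1,\infty]$.

We use three standard facts [DR14].

- **Composition.** The parameters of successive stages add. If the second stage satisfies its inequality except on first-stage outcomes of probability $\delta_0$ under $T$, then $\delta_0$ is also added.
- **Group privacy.** For inputs $m$ steps apart, $\Pr[\mathcal A(T)\in E]\le e^{m\epsilon}\big(\Pr[\mathcal A(T')\in E]+\delta\min\{m,1/\epsilon\}\big)$.
- **AboveThreshold.** Let $g_0,g_1,\dots$ have sensitivity one. Let $\xi\sim\mathrm{Lap}(2/\epsilon)$ and $\xi_\nu\sim\mathrm{Lap}(4/\epsilon)$ be independent. Releasing the first $\nu$ with $g_\nu(T)+\xi_\nu\le\xi$ is $\epsilon$-differentially private.

## 4. Related work

**Top-$k$ selection.** The problem and our utility notion come from [BLST10]. Gillenwater et al. [GJMR22] select all $k$ patterns with one exponential mechanism [MT07]. For $\delta=0$ and $s\ge k$, an exponential mechanism on $k$-sets already gives the selection bound of Theorem 2.

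The closest work is by Cohen et al. [CLNSS23]. Their Theorem 5 is the bound in the table, and their Theorem 4 already gives the precision $\eta$ of our Theorem 1. Bafna and Ullman [BU17] and Steinke and Ullman [SU17] prove lower bounds that grow with $\ln d$, using records that contain many patterns.

**Avoiding the universe size.** For $k=1$, this is possible under a global bound on each record's contribution [BNS13; CLNSS23, Theorem 6]. It is also possible when few patterns lie near the top [CHS14; CLNSS23, Theorem 7]. Repeating the first method $k$ times costs order $\sqrt{kL}\ln(ks/\delta)$, where $s$ must count *all* patterns in a record. Durfee and Rogers [DR19] handle general $k$ but may return fewer than $k$ patterns. Zhu and Wang [ZW22] exploit a large gap between consecutive counts. Theorem 1 needs neither short records nor a gap.

**Borrowed ideas.**

- Bounded noise with rapidly falling tails follows Dagan and Kur [DK22]. See also [GKM21].
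- Lemma 5 is a variant of private repetition [LT19], followed by the non-private correction used in [CLNSS23].
- Thresholding at a lower-ranked count is from [DR19].
- The test in Section 8 follows propose-test-release [DL09]. Averaging record weights over a range of thresholds is a device of Brown, Hopkins and Smith [BHS23].
- Step 2 of our lower bound combines the tracing argument of [BU17] with the record repetition of [SU16]. Step 3 hides records by averaging, in the spirit of [BDKT12].

## 5. Approximate utility for FPM

For $x\in\mathbb R^U$ and a $k$-set $S$, let
$$\ell(x,S)=\max\Big\{x_{(k)}-\min_{j\in S}x_j,\ \max_{j\notin S}x_j-x_{(k)}\Big\}.$$
Following [BLST10], an output is **$(\gamma,\eta)$-useful** if $\ell(c,S)\le\gamma n$ and each reported frequency has error at most $\eta$. The two terms of $\ell$ express *soundness* and *completeness*, and $\eta$ is the *precision*.

For integers $1\le k,s\le d$, put
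$$r=\min\{k,s\},\qquad \mu=\min\{r,L\},\qquad \kappa=\sqrt{r\mu},\qquad \Lambda(y)=L\ln\Big(1+\frac{\mu y}{L}\Big),$$
$$\boxed{\ \Gamma(k,s,d)=\kappa\ln\frac{es}{r}+\Lambda\Big(\min\Big\{\ln\frac ds,\ L\Big\}\Big).\ }$$
For $\delta>0$, the second term is at most $L\ln(1+\mu)$, whatever $d$ is. For $\delta=0$, we read $\Lambda(y)=ry$, so $\Gamma=r\ln(ed/r)$.

Write $\psi=\min\{\ln(1/\rho),L\}$, and assume $\rho+\delta>0$. The constants $C$ and $c_0$, and all implied constants, are absolute.

**Theorem 1 (Privacy and utility).** *Let $\delta>0$, and define*
$$\gamma_s=\frac{C\,(\Gamma(k,s,d)+L)}{\epsilon n},\qquad \eta=\frac{C\,(\sqrt{kL}+L)}{\epsilon n}.$$
*There is an algorithm, $(\epsilon,\delta)$-differentially private on all data sets, with the following property for every $T$ and every $s\in\{1,\dots,d\}$. If each record of $T$ contains at most $s$ patterns with frequency in $[q_k-\gamma_s,\,q_k+\gamma_s]$, then the output is $(\gamma_s,\eta)$-useful with probability one.*

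**Theorem 2 (Short records).** *Let $\delta\ge0$ and let $s$ be given. There is an $(\epsilon,\delta)$-differentially private algorithm with the following property. If each record contains at most $s$ patterns, then with probability at least $1-\rho$ the output is $(\gamma,\eta)$-useful, where*
$$\gamma=\frac{C\,(\Gamma(k,s,d)+\psi)}{\epsilon n},\qquad \eta=\frac{C\,(\Gamma(r,r,k)+\psi)}{\epsilon n}.$$

**Theorem 3 (Lower bounds).** *Let $k\le d/2$, $\delta\le c_0(\epsilon/r)^2$ and $\rho\le1/100$. Suppose every set of at most $s$ patterns is a possible record, as when mining single items. Suppose an $(\epsilon,\delta)$-differentially private algorithm is $(\gamma,\eta)$-useful with probability at least $1-\rho$ on every data set of $n$ such records.*

1. *If $n\ge Ck(r\ln(es)+\psi)/\epsilon$, then $\gamma\epsilon n=\Omega(\kappa\ln(es/r)+\psi)$.*
2. *If $n$ is sufficiently large in terms of $k,s,d,\epsilon,\delta,\rho$, then $\gamma\epsilon n=\Omega(\Gamma(k,s,d)+\psi)$. If also $k\ge2$ and $\gamma\le1/(4k)$, then $\eta\epsilon n=\Omega(\Gamma(r,r,k)+\psi)$.*

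**Take away.** Under the conditions of Theorem 3(2), take $\rho=0$. Then the selection error in Theorem 1 matches the best possible for an algorithm that is told $s$ and promised that every record has only $s$ patterns in total.

### Properties of the bound

The function $\Lambda$ is increasing and subadditive, and $\Lambda(y)\le\mu y$. Also $\ln\mu\le L$ and $\mu\ln(r/\mu)\le\kappa$. Hence, for $y\ge0$,
$$\Lambda\big(\min\{y+\ln(2r/\mu),\ 2L+2\ln r\}\big)\le4\Lambda(\min\{y,L\})+3\kappa.\tag{1}$$

Multiplying $k$ or $L$ by a constant changes $\Gamma$ by at most a constant factor. Moreover,
$$\Gamma(k,s,d)\ge\tfrac12\ln(es),\qquad \Gamma(k,s',d)=O(\Gamma(k,s,d))\quad\text{for }s'\le2s.\tag{2}$$
The first bound uses $\kappa\ge\sqrt r\ge\ln r$. The second is immediate for $s'\ge s$. For $s'<s$, mark the corresponding parameters with primes. Subadditivity gives
$$\Gamma(k,s',d)\le\kappa'\ln(es/r')+\Lambda(\min\{\ln(d/s),L\}),$$
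and $\kappa'\ln(r/r')\le\kappa\sqrt{r'/r}\,\ln(r/r')\le\kappa$.

**Conventions for Sections 6–8.** We assume $\epsilon\le1/8$, and *private* means $(O(\epsilon),O(\delta))$-differentially private. Dividing $\epsilon$ and $\delta$ by a constant then gives the stated theorems.

Real vectors $x,x'$ are **$s$-adjacent** if $\|x-x'\|_\infty\le1$ and $\|x-x'\|_1\le s$. Between such vectors, $\ell(\cdot,S)$ changes by at most 2. We first select from score vectors under this adjacency, and then reduce arbitrary data sets to that case.

## 6. Score perturbation-based algorithm

### How much noise?

Given $r$, define for $v\ge0$
$$h(v)=\epsilon\min\Big\{\frac{(1+v/2)^2}{\kappa},\ \frac vL+\frac1\mu\Big\}.$$
For an *offset* $a\ge0$, let $\varphi$ solve $\varphi(0)=0$ and $\varphi'=h((\varphi-a)_+)$. Then $\varphi$ is increasing and convex. Bounding $1/h$ by the sum of the two reciprocals and integrating gives
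$$\varphi^{-1}(a+y)\le\frac{(a+2)\kappa+\Lambda(y)}{\epsilon}\qquad(y\ge0).\tag{3}$$

The function $\ln h$ is 1-Lipschitz, and $h(v)\le\epsilon(1+v)$. Also $h'\le2\epsilon$ almost everywhere, since on the quadratic branch $h'=h/(1+v/2)$. Thus $\ln\varphi'$ is $2\epsilon$-Lipschitz, and
$$|\varphi(z)-\varphi(z')|\le2|z-z'|\,h((\varphi(z)-a)_+)\qquad\text{if }|z-z'|\le1.\tag{4}$$

**Lemma 4.** *Let $\delta>0$. Let $P_i,Q_i$ be finitely many distributions with $dQ_i\propto e^{Y_i}dP_i$. Suppose that $|Y_i|\le2u_ih(V_i)$, where $u_i\in[0,1]$, $\sum_iu_i\le2r$, $V_i\ge0$, and $P_i(V_i>v)\le2e^{-v}$ for all $v\ge0$. Then the product distributions satisfy $P(E)\le e^{O(\epsilon)}Q(E)+\delta^2$ for all $E$.*

*Proof.* Let $\theta=L/(8\epsilon)\ge1$, so that $\theta|Y_i|\le u_i(V_i+L/\mu)/4$. With expectations under $P_i$, set
$$m_i=\ln\mathbb E\,(dP_i/dQ_i)^\theta=\ln\mathbb Ee^{-\theta Y_i}+\theta\ln\mathbb Ee^{Y_i}.$$
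If $r\le L$, then $\mu=r$, and Jensen's inequality gives
$$m_i\le2\ln\mathbb Ee^{\theta|Y_i|}\le2u_i\ln\mathbb Ee^{(V_i+L/r)/4}=O(u_iL/r).$$
If $r>L$, then $\mu=L$ and $\kappa^2=rL$. Use $\ln x\le x-1$ and $e^y-1-y\le y^2e^{|y|}/2$. The linear terms cancel, leaving
$$m_i\le\theta^2\,\mathbb E\big[Y_i^2e^{\theta|Y_i|}\big]\le\frac{u_i^2L}{16r}\,\mathbb E\big[(1+V_i/2)^4e^{(V_i+1)/4}\big]=O(u_iL/r).$$
In both cases $\sum_im_i=O(L)$. By Markov's inequality, $P(\ln(dP/dQ)>\lambda)\le e^{O(L)-\theta\lambda}$. This is at most $\delta^2$ for some $\lambda=O(\epsilon)$. ∎

**Lemma 5 (Raising the confidence).** *Let a loss $\ell(x,y)$ change by at most 2 between adjacent inputs, and suppose every input has an output of loss zero. Let $\mathcal M$ be $(O(\epsilon),O(p\delta))$-differentially private, with $\Pr[\ell(x,\mathcal M(x))\le B]\ge p$ for all $x$. Then there is a private algorithm whose loss is at most $B+(\ln(1/p)+\psi)/\epsilon$ with probability at least $1-\rho$, for every $\rho$.*

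*Proof.* Draw $y\sim\mathcal M(x)$ and accept it with probability $e^{-\epsilon(\ell(x,y)-B)_+}$. Repeat until acceptance, and release only the accepted value.

Let $\pi_x(E)$ be the probability that one trial lands in $E$ and is accepted. Its total mass $|\pi_x|$ is at least $p$. Write $(\epsilon',\delta')$ for the parameters of $\mathcal M$, and let $A=e^{2\epsilon+\epsilon'}$. For adjacent inputs, $\pi_x(E)\le A(\pi_{x'}(E)+\delta')$. By symmetry, $|\pi_{x'}|\le A(1+\delta'/p)|\pi_x|$. Therefore
$$\frac{\pi_x(E)}{|\pi_x|}\le A^2\Big(\frac{\pi_{x'}(E)}{|\pi_{x'}|}+\frac{2\delta'}p\Big),$$
which proves privacy.

The loss exceeds $B+(\ln(1/p)+t)/\epsilon$ with probability at most $e^{-t}$. If it exceeds this bound for $t=L$, substitute an output of loss zero. This changes the output law by at most $\delta$ in total variation. ∎

**Lemma 6 (Noise).** *For $1\le r\le D$, there is an exchangeable distribution $\mathcal N(r,D)$ on $\mathbb R^D$ with two properties. Adding $Z\sim\mathcal N(r,D)$ is private under $r$-adjacency. For every $\rho$, with probability at least $1-\rho$,*
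$$\|Z\|_\infty=O\big((\Gamma(r,r,D)+\psi)/\epsilon\big).$$

*Proof.* Take offset $a=0$ and $z^*=1+\varphi^{-1}(2L+\ln r)$. Start with independent coordinates of density proportional to $e^{-\varphi(|z|)}$ on $[-z^*,z^*]$. The normalizer is at least 1, since $\varphi(1)\le2\epsilon$. Superadditivity of $\varphi$ gives $\Pr[\varphi(|Z_i|)>v]\le e^{-v}$.

If $\delta=0$, this is Laplace noise of scale $r/\epsilon$, which is private. Otherwise, compare two inputs whose $i$-th coordinates differ by $u_i$ in absolute value. Condition both output laws on their common support. In coordinate $i$, this removes mass at most $u_ie^{-\varphi(z^*-1)}=u_i\delta^2/r$, so at most $\delta^2$ overall. By (4), Lemma 4 applies to the conditioned laws with $V_i=\varphi(|Z_i|)$. The mechanism is therefore $(O(\epsilon),O(\delta^2))$-differentially private.

Let $B=\min\{z^*,\varphi^{-1}(\ln(2D/\mu))\}$. By (1) and (3), $B=O(\Gamma(r,r,D)/\epsilon)$. Also
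$$\Pr[\|Z\|_\infty\le B]\ge(1-\mu/(2D))^D\ge e^{-\mu}\ge\delta.$$
Apply Lemma 5 with loss $\|y-x\|_\infty$ and $p=e^{-\mu}$, noting that $\mu\le\Gamma(r,r,D)$. The resulting noise remains exchangeable and independent of $x$. ∎

### Selecting from scores

**Proposition 7.** *There is an algorithm $\mathrm{Select}_s$, private under $s$-adjacency, that returns a $k$-set $S$ with $\ell(x,S)=O((\Gamma(k,s,d)+\psi)/\epsilon)$ with probability at least $1-\rho$, for every $\rho$.*

Write $\Gamma=\Gamma(k,s,d)$. In two cases it suffices to return the top $k$ entries of $x+Z$, which has loss at most $2\|Z\|_\infty$.

**Case 1: $s\le16k$.** Use $Z\sim\mathcal N(s,d)$. Here $\Gamma(s,s,d)=O(\Gamma)$.

**Case 2: $s>16k$, $k\le L$ and $k\ln(d/s)\le L$.** Here $\Gamma\ge(\ln2)\,k\ln(ed/k)$. Use the $\delta=0$ version of $\mathcal N(k,d)$.

Privacy follows by shifting only the selected coordinates, as in [BLST10]. If $S$ is the top set of $x+z$, it is also the top set of $x'+z+2\cdot\mathbf 1_S$. This shift consists of two $k$-adjacent steps. The loss is $O(\Gamma/\epsilon)$ with probability at least $1/2$, and Lemma 5 finishes the case.

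## 7. Exponential sampling-based algorithm

In the remaining case of Proposition 7, we have $s>16k$, and either $k>L$ or $k\ln(d/s)>L$. Thus $r=k$, $\delta>0$ and $\Gamma\ge L\ln2$.

### Details of the algorithm

Put $K=16k$. By Lemma 6 with $\rho=0$, some $b=O(\Gamma/\epsilon)$ bounds $\|Z\|_\infty$ with probability one for all $Z\sim\mathcal N(D,D)$ with $D\le2K$. Take offset $a=\ln(s/k)$, and set
$$z^*=3+\varphi^{-1}(a+2L+2\ln k),\qquad w(z)=e^{-\varphi(z)}\min\{1,(z^*-z)_+\}.$$

1. **Find clear winners.** Let $y_j=(x_j-x_{(K)})_+$. Give each of the fewer than $K$ patterns with $y_j>0$ its own coordinate $Z_j$ of $Z\sim\mathcal N(2K,2K)$. Let $H$ consist of those with $y_j+Z_j>b$.
2. **Set a reference level.** With fresh $Z\sim\mathcal N(1,1)$, let $\sigma=x_{(K)}+Z-b-1$. The *depth* of pattern $j$ is $z_j=(\sigma-x_j)_+$.
3. **Sample.** Draw $2k$ patterns independently, with probabilities proportional to $w(z_j)$.
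4. **Choose.** Pool $H$, the drawn patterns and $k$ fixed patterns. The pool has size $D\le19k$. Add fresh $\mathcal N(D,D)$ noise to its scores, and return its top $k$.

### Analysis (Privacy)

Fix $s$-adjacent $x,x'$. Steps 2 and 4 are private by Lemma 6.

For Step 1, fix $2K$ slots covering the supports of $y$ and $y'$, using dummy slots if needed. A slot of value zero never passes the test. By exchangeability, $H$ is distributed as the result of adding noise to these slots and thresholding, under either input. Since $\|y-y'\|_\infty\le2$, this step is private.

For Step 3, fix $\sigma\le x_{(K)}-1$. The top $K$ patterns of $x$ have weight 1 under both inputs. Let $u_j=|x_j-x'_j|$, and call $j$ *inner* if $z_j\le z^*-2$. We pass from $x$ to $x'$ in two moves.

*First change the inner scores.* Let $v_j=(\varphi(z_j)-a)_+$ and $V(j)=(v_j+\ln u_j)_+$. By (4) and the Lipschitz property of $\ln h$, the log-weight of $j$ changes by at most
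$$2u_jh(v_j)\le2h(V(j)).$$
If $V(j)>v\ge0$, then $w(z_j)\le u_je^{-a-v}$. These patterns have total weight at most $se^{-a-v}=ke^{-v}$, so one draw has $\Pr[V>v]\le e^{-v}$. Lemma 4 now applies to the $2k$ draws, each with coefficient 1.

*Then change the other scores.* Both depths of such a pattern exceed $z^*-3$. In that range, $v=\varphi(z)-a\ge2L+2\ln k$, and so
$$|w'(z)|\le(2+v)e^{-a-v}\le2e^{-a-v/2}\le2\delta/s.$$
The weights change by at most $2\delta$ in total. Hence the law of all the draws moves by at most $2k\cdot2\delta/K\le\delta$ in total variation.

By composition, the algorithm is private.

### Analysis (Performance)

Call a pattern *good* if its depth is at most $z^\circ=\min\{z^*,\varphi^{-1}(\ln(d/k))\}$. By (1) and (3), $z^\circ=O(\Gamma/\epsilon)$. The other patterns have total weight at most $k$.

Until $k$ distinct good patterns have appeared, a draw fails to give a new good pattern with probability at most $2k/K=1/8$. The expected number of such wasted draws is at most $k/4$. By Markov's inequality, we obtain $k$ distinct good patterns with probability at least $3/4$. Assume this happens.

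The set $H$ contains every pattern with score above $x_{(K)}+2b$. If $x_{(k)}>x_{(K)}+2b$, it therefore contains the true top $k$. Otherwise, every good pattern has score at least
$$\sigma-z^\circ\ge x_{(k)}-4b-1-z^\circ.$$
In either case, the pool contains $k$ patterns of score at least $x_{(k)}-O(\Gamma/\epsilon)$. It also contains every pattern of score above $x_{(k)}+2b$. Step 4 adds at most $2b$ to the loss. Lemma 5 with $p=3/4$ completes the proof of Proposition 7. ∎

**Proof of Theorem 2.** Cut any longer record down to $s$ patterns by a fixed rule. Neighboring data sets then have count vectors two $s$-adjacent steps apart. Run $\mathrm{Select}_s$ on the counts.

Restricted to the selected set, the count vectors are two $r$-adjacent steps apart. Release these counts with $\mathcal N(r,k)$ noise, and divide by $n$. Apply Proposition 7 and Lemma 6, each with failure probability $\rho/2$. ∎

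## 8. The algorithm for arbitrary data sets

We now prove Theorem 1. Even if $T$ satisfies its hypothesis, a neighbor of $T$ may have a record containing very many borderline patterns. The set of borderline patterns also depends on the data. We handle both difficulties by lowering the weight of such records gradually.

### Details of the algorithm

For $\nu=0,\dots,\lceil\log_2d\rceil$, put
$$s_\nu=\min\{2^\nu,d\},\qquad G_\nu=\big\lceil C_1(\Gamma(k,s_\nu,d)+L)/\epsilon\big\rceil.$$
Take $C_1$ large. Then $G_\nu/2$ bounds, with probability one, both the loss of $\mathrm{Select}_{s_\nu}$ and the magnitude of $\mathcal N(1,1)$ noise.

1. **Locate the boundary.** Let $\tau=c_{(k)}+Z$ with $Z\sim\mathcal N(1,1)$. Define the bands $B_u(T)=\{j:|c_j-\tau|\le u\}$. A record is *$(\nu,u)$-heavy* in $T$ if it contains more than $s_\nu$ patterns of $B_u(T)$.
2. **Choose a scale.** Let $f_\nu(T)$ be the largest $g\in\{0,\dots,G_\nu\}$ such that at least $g$ records are $(\nu,8G_\nu-g)$-heavy. Choose $\nu$ by AboveThreshold on the queries $f_\nu-G_\nu/2$, taking the last index if none is accepted. Write $G=G_\nu$.
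3. **Weight the records.** Let $\lambda_i$ be the fraction of $u\in\{5G+1,\dots,6G\}$ for which record $i$ is not $(\nu,u)$-heavy. Let $\tilde c_j$ be the total weight of the records containing $j$.
4. **Select.** Let $x_j$ be $\tilde c_j-\tau$ clipped to $[-3G,3G]$. Set $S=\mathrm{Select}_{s_\nu}(x)$.
5. **Report.** Add $\mathcal N(k,k)$ noise to the original counts of $S$, and divide by $n$.

Let $\mathcal E$ be the event that the noise in Step 2 satisfies $|\xi|,|\xi_\nu|<G_\nu/4$ for every $\nu$. By (2), $\epsilon G_\nu\ge C_1(\nu/3+L)$. A union bound gives $\Pr[\mathcal E]\ge1-\delta$ for large $C_1$. If $\mathcal E$ fails, the algorithm returns the exact answer instead. This changes its law by at most $\delta$.

On $\mathcal E$, an index with $f_\nu=0$ is accepted if it is reached. The last index has $f_\nu=0$. Any accepted index has $f_\nu<G_\nu$, so the chosen one satisfies
$$\text{fewer than }G\text{ records are }(\nu,7G)\text{-heavy in }T.\tag{5}$$

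### Analysis (Privacy)

Let $T,T'$ differ in record $i_0$. Steps 1 and 5 are private by Lemma 6. For fixed $\tau$,
$$B_u(T)\subseteq B_{u+1}(T'),\qquad B_u(T')\subseteq B_{u+1}(T).\tag{6}$$
If $g$ records are $(\nu,u)$-heavy in one data set, then at least $g-1$ are $(\nu,u+1)$-heavy in the other. So each $f_\nu$ has sensitivity one, and Step 2 is private.

**Lemma 8.** *Fix $\tau$ and $\nu$ satisfying (5). The score vectors built from $T$ and $T'$ satisfy $\|x-x'\|_\infty\le2$ and $\|x-x'\|_1\le3s_\nu$.*

*Proof.* Heaviness is monotone in $u$. By (6), $|\lambda_i-\lambda'_i|\le1/G$ for each $i\ne i_0$. If such a record is not $(\nu,7G)$-heavy in $T$, both its weights equal 1. Hence (5) gives
$$\sum_{i\ne i_0}|\lambda_i-\lambda'_i|\le1.$$
Record $i_0$ changes each weighted count by at most 1 more. This proves the first bound.

In either data set, at most $G$ records have weight below 1. Therefore
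$$c_j-G\le\tilde c_j\le c_j,\qquad c'_j-G\le\tilde c'_j\le c'_j.\tag{7}$$
If $j\notin B_{5G}(T)$, both its scores are clipped to the same endpoint. So only patterns in $B_{5G}(T)$ contribute to $\|x-x'\|_1$.

A record with positive weight in either data set is not $(\nu,5G+1)$-heavy there. By (6), it contains at most $s_\nu$ patterns of $B_{5G}(T)$. The records $i\ne i_0$ thus contribute at most $s_\nu$ in total. Each version of record $i_0$ contributes at most $s_\nu$. ∎

The two score vectors are at most three $s_\nu$-adjacent steps apart. Since (5) holds with probability at least $1-\delta$ under $T$, Proposition 7 and composition prove privacy.

### Analysis (Performance)

Assume $\mathcal E$, since otherwise the answer is exact. Let $s$ satisfy the hypothesis of Theorem 1, and put $\nu^*=\lceil\log_2s\rceil$. By (2), $9G_{\nu^*}\le\gamma_sn$ when $C$ is large.

Since $|\tau-c_{(k)}|\le G_{\nu^*}/2$, every pattern in $B_{8G_{\nu^*}}(T)$ has frequency within $\gamma_s$ of $q_k$. Hence $f_{\nu^*}=0$, and the chosen index is at most $\nu^*$. By (2) again, $G=O((\Gamma(k,s,d)+L)/\epsilon)$.

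By (7), $\tilde c_{(k)}-\tau\in[-3G/2,G/2]$, so this number equals $x_{(k)}$. We also have $\ell(x,S)\le G/2$.

- *Soundness.* If $j\in S$, then $x_j\ge x_{(k)}-G/2>-3G$. Thus $\tilde c_j-\tau\ge x_j$, which gives $c_j\ge c_{(k)}-3G/2$.
- *Completeness.* If $j\notin S$, then $x_j\le x_{(k)}+G/2<3G$. Thus $\tilde c_j-\tau\le x_j$, which gives $c_j\le c_{(k)}+3G/2$.
- *Precision.* This is Lemma 6 with $r=D=k$ and $\rho=0$.

Theorem 1 follows. ∎

## 9. Lower bounds

We prove Theorem 3. We may assume $\delta>0$. Indeed, a pure private algorithm is private for every positive $\delta$, and the bounds converge as $\delta\to0$.

For small $c_0$, we have $L\ge16$ and $\ln r\le L/2$. Group privacy at distance $m$ gives
$$P(E)\le e^{\epsilon m}\big(Q(E)+e^{-L/2}/r\big).\tag{8}$$
Put $G=\gamma n$. The bounds on $G$ use only soundness.

**Smaller instances.** Let $k'\le k$. Consider $n'\le n/k$ records over a set $U'$ of $d'$ patterns, where $k'\le d'\le d-k+k'$. Append $n'$ singleton records for each of $k-k'$ other patterns, and pad with empty records. Run the algorithm and keep $k'$ output patterns from $U'$, answering arbitrarily if there are too few.

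This procedure satisfies (8). If the smaller instance has $c_{(k')}>G$, a sound output contains no pattern of count zero. In that case, with probability at least $1-\rho$, all $k'$ kept patterns have count at least $c_{(k')}-G$.

### Step 1: $\epsilon G=\Omega(\psi)$

We may assume $G<\psi/\epsilon$. Take $k'=1$, $d'=2$ and $m=\lfloor G\rfloor+1$. Compare $m$ copies of one singleton with $m$ copies of the other. By (8),
$$0.99\le e^{\epsilon m}(\rho+e^{-L/2}).$$
Hence $\epsilon G\ge\min\{\ln(1/\rho),L/2\}-2$. The minimum is at least 4, which proves the claim.

### Step 2: $\epsilon G=\Omega(\kappa\ln(es/r))$

Step 1 covers bounded $s$, so assume $s\ge C_2$ for a large constant $C_2$. Set
$$d'=\lfloor s/2\rfloor,\quad k'=\min\{k,\lfloor s/C_2\rfloor\},\quad D=\ln\frac{d'}{32k'},\quad m=\Big\lceil\frac{\min\{k',L/4\}}\epsilon\Big\rceil,\quad b=\epsilon m.$$
Then $k'=\Theta(r)$, $b=\Theta(\mu)$ and $D=\Theta(\ln(es/r))$.

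Define $\alpha\in(0,1)$ by
$$(1-\alpha^2)^{k'/2}=\frac{e^{-b}}{16k'}.$$
Since $1\le b\le2k'$ and $\ln k'\le2b$, we have
$$2b/k'\le-\ln(1-\alpha^2)\le\min\{12b/k',10\}.$$
Thus $\alpha^2=\Theta(b/k')$, $\alpha>1/(2k')$, and $\alpha$ is bounded away from 1. The relative entropy between coins of biases $(1\pm\alpha)/2$ is $\Delta=\alpha\ln\frac{1+\alpha}{1-\alpha}=\Theta(\alpha^2)$. Let $N=\lfloor D/(2\Delta)\rfloor$. For large $C_2$, we have $N\alpha\ge8$.

Draw an $N\times d'$ matrix of independent Bernoulli$((1-\alpha)/2)$ entries. Use each row as a record $m$ times. This needs $mN=O(r\ln(es)/\epsilon)$ records.

Let $p$ be the probability that a column sum is at least $\lfloor N(1+\alpha)/2\rfloor$. Under bias $(1+\alpha)/2$, this event has probability at least $1/2$. Data processing for relative entropy gives $N\Delta\ge\frac12\ln(1/p)-\ln2$, so $p\ge8k'/d'$. By Chebyshev's inequality, at least $k'$ columns are this large with probability at least $5/6$.

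Suppose $G\le mN\alpha/8$. With probability at least $1/2$, all selected columns then have sum at least $N(1/2+\alpha/4)$. In that event, at least an $\alpha/2$ fraction of the rows contain at least half of the selected patterns. So some fixed row does so with probability at least $\alpha/4$.

Replace the $m$ copies of that row by empty records. The output is now independent of the row. By the Chernoff bound, the same event has probability at most $(1-\alpha^2)^{k'/2}$. Applying (8) to each matrix and averaging gives
$$\frac\alpha4\le\frac1{16k'}+\frac{e^{1-L/4}}{k'}\le\frac1{8k'},$$
a contradiction. Hence $G>mN\alpha/8=\Omega(\sqrt{k'b}\,D/\epsilon)$. This proves part 1.

### Step 3: $\epsilon G=\Omega(\Lambda(y))$ for $y=\min\{\ln(d/s),L\}$ and large $n$

If $y<64$, then $\Lambda(y)\le64\kappa$ and Step 2 suffices. Otherwise set
$$k'=\min\{r,\lfloor L/32\rfloor\},\quad t=\min\Big\{\frac L{32k'},\frac y{32}\Big\},\quad b=k't,\quad m=\lfloor b/\epsilon\rfloor.$$
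Let $J\ge1$ be the largest integer with $16^Jt\le y/2$. Then
$$t\ge1,\qquad k'\ge\mu/64,\qquad J\le16^{J-1}\le k'\le b\le L/32.$$

If $t=y/32$, then $b=\Omega(\mu y)$. Otherwise $b=L/32$ and $16^{J+1}>\mu y/(4L)$. In both cases $bJ=\Omega(\Lambda(y))$. It therefore suffices to show $G\ge mJ$.

*The counts.* For $i=0,\dots,J$, let $t_i=16^{J-i}t$. Level $i$ consists of $d_i=\lceil k'e^{t_i}\rceil$ patterns, each with $c_j=mi$. Their union $U'$ has size at most $4k'e^{y/2}\le d/2$.

*Hiding the records.* Let $\mathcal R$ be the family of subsets of $U'$ with sizes between 2 and $k'$. Fix an integer $M\ge2me^{L/2}$. Realize a vector $c$ by a random data set as follows.

- Include each $R\in\mathcal R$ exactly $n_R$ times, with the $n_R$ independent and uniform on $\{1,\dots,M\}$.
- Include each singleton $\{j\}$ exactly $c_j+M|\mathcal R|-\sum_{R\ni j}n_R$ times.
- Pad with empty records to a fixed size, and shuffle.

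The resulting counts are $c_j+M|\mathcal R|$. This construction is where we need large $n$.

Let $A,A'$ be disjoint sets of the same size, at most $k'$. Suppose $c'=c-m\mathbf 1_A+m\mathbf 1_{A'}$ is nonnegative. The data sets for $c$ and $c'$ can be coupled to differ in $m$ records, except with probability $2m/M\le e^{-L/2}$. For sizes at least 2, shift $n_A$ down by $m$ and $n_{A'}$ up by $m$, which leaves the singletons unchanged. For size 1, replace $m$ singletons directly.

Let $S(c)$ be the selected $k'$-set. By relabeling $U'$ at random and undoing the relabeling afterwards, we may assume that $S$ treats patterns symmetrically.

*No level supplies many outputs.* For $1\le i\le J$, put $j_i=\lceil16^{i-J}k'/2\rceil$. Then
$$b/2\le j_it_i\le b,\qquad \sum_{i=1}^J(j_i-1)<k'.$$
Take a $j_i$-set $A$ in level $i$. Swap its counts with those of a $j_i$-set in level $i-1$, obtaining $c'$. By symmetry,
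$$\Pr[A\subseteq S(c')]\le(k'/d_{i-1})^{j_i}\le e^{-8b}.$$
The coupling and (8) give $\Pr[A\subseteq S(c)]\le3e^{-7b}$. The number of choices of $A$ is at most
$$(ed_i/j_i)^{j_i}\le(4e\,t_ie^{t_i})^{j_i}\le e^{4b}.$$
So the probability that some level $i\ge1$ supplies $j_i$ or more outputs is at most $3Je^{-3b}\le3be^{-3b}<1/2$.

With probability above $1/2$, then, $S(c)$ contains a pattern of level 0. If $G<mJ$, this contradicts soundness. Together with Steps 1 and 2, we obtain the bound on $\gamma$ in part 2.

### Step 4: precision

Fix $k$ patterns, and take $\lfloor n/2\rfloor$ records over them, each of size at most $r$. Append $\lfloor G\rfloor+1$ singletons for each pattern, and pad with empty records. These fit because $\gamma\le1/(4k)$ and $n$ is large.

A useful output must consist of these $k$ patterns. Keeping the $\lfloor k/2\rfloor$ with the largest reported frequencies is a private selection with count error at most $2\eta n$. Steps 1–3 give
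$$\epsilon\eta n=\Omega\big(\Gamma(\lfloor k/2\rfloor,r,k)+\psi\big)=\Omega\big(\Gamma(r,r,k)+\psi\big).\qquad∎$$

## 10. Conclusion

- For $\delta>0$, the error of private top-$k$ selection can be bounded through the number of borderline patterns per record, independently of the size of the universe.
- One algorithm adapts to this number and remains private on every data set. Its selection error is optimal up to a constant under the conditions of Theorem 3(2).
- Our results concern accuracy. We make no claim about running time.

**Open problem.** Our lower bound for the term $\Lambda$ uses a very large data set. Is that term still necessary when $n$ is polynomial in $1/\delta$?
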